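# Clipped Quantile Fronts: The Long-Horizon Bias of Double Learning in Distributional Soft Actor-Critic

Claude

*Autonomous unpublished manuscript*

## Abstract

Distributional Soft Actor-Critic (DSAC) builds its target by taking the minimum of two critics separately at every quantile. We determine what this operation does to the learned return distribution. Our model is tabular: each critic is fitted to $n$ sampled targets, and a fixed positive fraction of these is not shared with the other critic. For effective horizon $H$, a first-order calculation predicts a bias of order $H^{3/2}/\sqrt n$. We prove that the true order is $\min\{H,\ H^3/n+H^{3/2}/\sqrt n\}$. The extra term comes from a front in the lowest quantiles, whose speed stays positive as $n\to\infty$. When $n$ is of order $H^2$, the rescaled critic converges to an explicit nondegenerate distribution, although the rescaled true return converges to a constant. Clipping only the mean restores the rate $H^{3/2}/\sqrt n$.

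## 1 Introduction

A bootstrapped critic accumulates systematic errors over the effective horizon $H=1/(1-\gamma)$. The best-known such error is overestimation [23], and the usual remedy is to train two critics and bootstrap from the smaller one [8, 11]. For scalar critics the cost of this remedy is understood: each backup loses an amount proportional to the disagreement between the two estimates [17, 22].

A distributional critic [3, 6] offers several ways to take the smaller of two estimates. One can keep the distribution with the smaller mean [7, 15], pool the atoms and discard the largest [15], or lower each quantile by an ensemble standard deviation [12]. Ma et al. [18] chose a different rule for DSAC, the minimum at each quantile fraction. They observed that its mean is at most the minimum of the two means, and offered this as a reason for its accuracy. Their convergence theory, and the later results in [13, 24], concern exact Bellman operators and do not cover this step.

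The quantile-wise minimum changes the shape of the distribution as well as its mean. The new shape then determines how much the critics disagree at the next backup. This raises a question: *where does this feedback take the critic?* We know of no earlier answer. We show that it is a selection process, which concentrates on the lowest few atoms and then pulls the whole distribution after them.

Related selection processes appear in the theory of random fronts. Brunet and Derrida [5] studied the effect of a finite population on a front, Bérard and Gouéré [4] gave a rigorous analysis using monotone couplings and subadditivity, and Groisman and Soprano-Loto [10] treated rank-dependent selection. The closest analogue of our process is a reaction–diffusion equation with square-root reaction term and Wright–Fisher noise. Mueller, Mytnik and Ryzhik [20] showed that its front has finite speed, and Barnes, Mytnik and Sun [2] found the order of that speed for small noise. Those results do not apply to our discrete, discounted process, and we do not use them.

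### 1.1 Our Contributions

First, we find the scaling limit of the stationary clipped critic $Y$ for every fixed policy that induces a finite ergodic chain. Let $\chi$ be the fraction of unshared samples and $\bar r$ the average soft reward. If $\sqrt{\pi n/\chi}/H\to\lambda$, then, uniformly in the quantile fraction $\tau$,

$$
Y_\tau/H\ \longrightarrow\ \bar r-v\,e^{-\lambda\arccos(1-2\tau)} .
$$

The constant $v$ is a front speed. It is positive exactly when the soft rewards have positive asymptotic variance.

Second, we determine the order of the bias for all large $n$ and $H$. It is $o(H)$ if and only if $n/H^2\to\infty$, and it reaches the familiar rate $H^{3/2}/\sqrt n$ [1] only when $n\gtrsim H^3$. A rule that clips only the mean attains that rate once $n\gtrsim H$.

Third, we compute the resulting error in every continuous distortion risk measure. We also show that the sampled entropy bonus is enough to drive the front in a deterministic environment.

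## 2 Background

We consider an MDP with finite state and action sets and reward $R(x)$, where $x=(s,a)$. Fix a temperature $\alpha\ge0$ and a policy $\pi$ with full support. We assume that the chain

$$
P(x,x')=P(s'\mid s,a)\,\pi(a'\mid s')
$$

is irreducible and aperiodic, with stationary law $\mu$. In numerical expressions such as $\sqrt{\pi n}$, the letter $\pi$ is the circle constant.

### 2.1 Distributional Soft Policy Evaluation

The soft return distribution $Z^\pi$ of [18] solves

$$
Z(x)\overset{D}{=}R(x)+\gamma\big(Z(x')-\alpha\log\pi(a'\mid s')\big),\qquad x'\sim P(x,\cdot),
$$

and $Q^\pi=\mathbb E[Z^\pi]$. Define the soft reward, its average and the centered cost by

$$
\xi(x)=R(x)-\alpha\log\pi(a\mid s),\qquad \bar r=\sum_x\mu(x)\xi(x),\qquad f=\bar r-\xi .
$$

Put $B=\max\{1,\|f\|_\infty\}$ and $\varphi=\sum_{t\ge0}P^tf$. The asymptotic variance of the soft rewards is

$$
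\sigma^2=\sum_x\mu(x)\operatorname{Var}_{x'\sim P(x,\cdot)}\varphi(x').
$$

The true return has mean $\bar rH+O(1)$ and standard deviation $O(\sqrt H)$. In particular, $Z^\pi/H\to\bar r$ in probability.

### 2.2 Clipped Double Learning

Let $Z^1_\tau,Z^2_\tau$ be quantile functions with means $Q_1,Q_2$. DSAC uses

$$
Y_\tau=\min\{Z^1_\tau,Z^2_\tau\}=\tfrac12(Z^1_\tau+Z^2_\tau)-\tfrac12|Z^1_\tau-Z^2_\tau|, \tag{1}
$$

with mean $Q_{\rm DSAC}=\int_0^1Y_\tau\,d\tau$. This subtracts half the 1-Wasserstein distance between the critics from their average. Scalar clipping subtracts only $\frac12|Q_1-Q_2|$.

## 3 Clipped Quantile Evaluation

We first define the model and rewrite it as a particle system. We then state four lemmas and the main results. All proofs are in Appendix A.

### 3.1 The Iteration

Fix $\chi\in(0,1]$. Given the current critic $Y$, one iteration does the following, independently at every $x$.

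1. Draw independent targets $R(x)+\gamma\big(Y_U(x')-\alpha\log\pi(a'\mid s')\big)$, with $x'\sim P(x,\cdot)$ and $U$ uniform on $(0,1)$. Each critic receives $n$ targets. Of these, $\lceil\chi n\rceil$ are its own and the rest are shared.
2. Solve the quantile regression exactly: $Z^i_\tau(x)$ is the $\lceil\tau n\rceil$-th smallest target of critic $i$.
3. Replace $Y$ by (1).

Sampling targets from the previous estimate is standard in particle and fitted distributional methods [19, 25]. It is a modeling choice here. The networks in [18] share a minibatch and differ through initialization, whereas exact tabular fits to identical data would coincide. The parameter $\chi$, which may be arbitrarily small, represents their disagreement.

The iteration has a unique stationary law and converges to it geometrically (see (P1) in Appendix A). Throughout,

$$
L=\sqrt{\pi n/\chi},
$$

and $c,C$ denote positive constants that depend only on the MDP, the policy, $\alpha$ and $\chi$.

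**Lemma 1 (One step is a distortion).** *There is a concave distortion function $g_n$ such that, if the target has CDF $F$, the expected CDF of the new critic is $g_n\circ F$. It satisfies*

$$
0\le g_n(p)-p\le\sqrt{p(1-p)/(2n)},\qquad L\,(g_n(p)-p)\to\sqrt{p(1-p)}\quad\text{uniformly in }p .
$$

Applied to a distribution of width $\sqrt H$, this distortion costs about $\sqrt{H/n}$ per step, which suggests a total bias of $H^{3/2}/\sqrt n$. The suggestion fails because the distortion is not small in the extreme tail. For $p$ of order $1/n$, it multiplies $p$ by a constant larger than one.

### 3.2 The Front

Represent the $n$ atoms of $Y(x)$ by particles at the positions

$$
\bar rH-Y_\tau(x)+\alpha\log\pi(a\mid s).
$$

High particles are pessimistic atoms. Let $N(x,z)$ be the number of particles at $x$ with position at least $z$, and set

$$
(\mathcal PN)(x,z)=\sum_{x'}P(x,x')\,N\Big(x',\frac{z-f(x)}{\gamma}\Big).
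$$

Inverse transform sampling turns the iteration into

$$
N_{t+1}(x,z)=G_{t,x}\big(\mathcal PN_t(x,z)\big), \tag{2}
$$

where the $G_{t,x}$ are independent copies of the random nondecreasing map

$$
G(m)=\Pi_0(m)+\max\{\Pi_1(m),\Pi_2(m)\}.
$$

Here $\Pi_0,\Pi_1,\Pi_2$ count the points in $[0,m]$ of three independent uniform samples on $[0,n]$. Their sizes are $n-\lceil\chi n\rceil$, $\lceil\chi n\rceil$ and $\lceil\chi n\rceil$.

We extend (2) in three ways.

- We allow $\gamma=1$.
- We allow fewer than $n$ particles, regarding missing ones as lying at $-\infty$. The number present at $x$ is written $|N|(x)$.
- We allow $n=\infty$, in which case the $\Pi_i$ are Poisson processes with rates $1-\chi,\chi,\chi$.

*Block $k$* is the configuration with $k$ particles at position $0$ at every $x$.

**Lemma 2 (Growth).** *There are constants $C_0\ge4$ and $c_1\in(0,1]$ with the following property. Let $t(k)=\lceil C_0\sqrt k\rceil$ and $1\le k\le n/8$, and start from block $k$. With probability at least $1-Ck^{-2}$, for every $x$:*

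- *$|N_t|(x)\ge\max\{k/2,\ c_1t^2\}$ for all $t\le\sqrt n$;*
- *$|N_{t(k)}|(x)\ge2k$, and $|N_t|(x)\ge k$ for $t(k)\le t\le\sqrt n$.*

For the process with $\gamma=1$, let $M_T$ be the highest position at time $T$. Starting from block $k$, let $\ell(k,T)$ be the minimum over $x$ of the position of the $k$-th highest particle at $x$. Put

$$
b_n(k,T)=\mathbb E\max\{\ell(k,T)/T,\,-B\}.
$$

**Lemma 3 (Speed).** *There is $v\in[0,B]$, depending only on $(P,\xi,\chi)$, with $v>0$ if and only if $\sigma>0$. For every $\epsilon>0$ there is $C_\epsilon$ such that the following hold for $\gamma=1$ and $C_\epsilon\le n<\infty$.*

*(a) From block $n$, $\ \mathbb EM_T\le(v+\epsilon)T+C_\epsilon\log n$ for all $T$.*

*(b) For each $T'\in[C_\epsilon,\sqrt n]$ there are $T\in[T'/3,T']$ and $k\in[T/C_\epsilon,T]$ such that $b_n(k,T)\ge v-\epsilon$ and $\Pr(\ell(k,T)=-\infty)\le Ck^{-2}$.*

The speed $v$ does not depend on $n$. More samples only increase the time the leading atoms need to take over. That time is described by

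$$
y(\theta)=\tfrac12\big(1-\cos\min\{\theta,\pi\}\big).
$$

**Lemma 4 (Takeover).** *Fix $\theta_0\in(0,\pi)$ and $\theta\ge0$. Put $p=y(\theta_0)$ and $T=\lfloor\theta L\rfloor$. Start from block $\lceil pn\rceil$ and let $n\to\infty$.*

*(a) The $T$-fold iterate $g_n^{\circ T}(p)$ converges to $y(\theta_0+\theta)$, and so does $|N_T|(x)/n$, in probability.*

*(b) If $\theta_0+\theta>\pi$, then $|N_T|\equiv n$ with probability tending to one.*

*(c) If also $H\to\infty$, then for each $\epsilon>0$ the number of particles present below $-\epsilon H$ at time $T$ is $o(n)$ in probability.*

**Theorem 1 (Scaling limit).** *Let $n,H\to\infty$ with $L/H\to\lambda\in[0,\infty)$. The stationary critic satisfies*

$$
\max_x\ \sup_{0<\tau\le1}\ \Big|\frac{Y_\tau(x)}{H}-\bar r+v\,e^{-\lambda\arccos(1-2\tau)}\Big|\ \longrightarrow\ 0
$$

*in probability and in mean. Consequently,*

$$
\frac{Q^\pi(x)-Q_{\rm DSAC}(x)}{H}\ \longrightarrow\ v\,\psi(\lambda),\qquad \psi(\lambda)=\frac{1+e^{-\pi\lambda}}{2(1+\lambda^2)} .
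$$

The formula can be read as follows. The front advances by $v$ per step while discounting pulls it back, so it settles at $vH$. Its descendants need $L\arccos(1-2\tau)$ steps to make up a fraction $\tau$ of the atoms. During those steps, discounting shrinks their position by the exponential factor.

### 3.3 The Bias at All Sample Sizes

**Theorem 2 (Order of the bias).** *Suppose $\sigma>0$. For all $n,H\ge C$ and every $x$, the stationary critic satisfies*

$$
c\,\mathcal B\ \le\ Q^\pi(x)-\mathbb EQ_{\rm DSAC}(x)\ \le\ C\,\mathcal B,\qquad \mathcal B=\min\Big\{H,\ \frac{H^3}{n}+\frac{H^{3/2}}{\sqrt n}\Big\}.
$$

The term $H^3/n$ is caused by the location of the absolute value in (1). To see this, replace (1) by

$$
Y_\tau=\tfrac12(Z^1_\tau+Z^2_\tau)-\tfrac12|Q_1-Q_2|. \tag{3}
$$

Like the selection rules in [7, 15], this rule has mean $\min\{Q_1,Q_2\}$.

**Proposition 1 (Clipping the mean).** *Run the iteration with (3) from $Y\equiv0$, and let $Q_t$ be the mean of the critic at time $t$. If $n\ge CH$, then*

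$$
\limsup_{t\to\infty}\ \max_x\ \mathbb E|Q_t(x)-Q^\pi(x)|\le CH^{3/2}/\sqrt n .
$$

At $n=H^2$, and with the same number of samples, rule (3) has error $O(\sqrt H)$. Rule (1) has error of order $H$ whenever $\sigma>0$.

## 4 Consequences for Risk-sensitive Learning

The risk-sensitive version of DSAC evaluates distorted expectations $\rho_g[Y]=\int_0^1Y_\tau\,dg(\tau)$. For continuous $g$, the true return satisfies $\rho_g[Z^\pi]/H\to\bar r$. Integrating Theorem 1 instead gives

$$
\frac{\rho_g[Z^\pi(x)]-\rho_g[Y(x)]}{H}\ \longrightarrow\ v\int_0^1e^{-\lambda\arccos(1-2\tau)}\,dg(\tau).
$$

The case of a clipped critic for rewards alone is covered by taking $\alpha=0$.

For CVaR at level $\beta$, with $\theta_\beta=\arccos(1-2\beta)$, the integral equals

$$
\frac{1-e^{-\lambda\theta_\beta}(\cos\theta_\beta+\lambda\sin\theta_\beta)}{2\beta(1+\lambda^2)} .
$$

The table evaluates this limiting error in units of $vH$.

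| $\lambda$ | 0 | 0.5 | 1 | 2 | 4 |
|---|---|---|---|---|---|
| Mean | 1 | 0.48 | 0.26 | 0.10 | 0.03 |
| CVaR(0.25) | 1 | 0.72 | 0.52 | 0.29 | 0.11 |
| CVaR(0.1) | 1 | 0.81 | 0.66 | 0.45 | 0.22 |

If $\sigma>0$ and $0<\lambda<\infty$, the critic reports a spread of order $H$ where the true spread is of order $\sqrt H$. Almost all of the reported risk then comes from clipping.

## 5 Examples

### 5.1 Deterministic Environments

DSAC places the sampled bonus $-\alpha\log\pi$ inside the return, so a front can arise without any randomness in the environment.

**Proposition 2.** *Suppose that $\alpha>0$ and each $(s,a)$ has a single successor $s'$. Then $v=0$ if and only if some function $V$ satisfies*

$$
\alpha\log\pi(a\mid s)=R(s,a)-\bar r+V(s')-V(s)\qquad\text{for all }(s,a).
$$

This is the average-reward form of the consistency equation for the soft-optimal policy [21]. For example, with one state, two actions and zero rewards, every nonuniform policy with full support has $v>0$.

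### 5.2 A Reversed Decision

Take a start state with two actions. The first leads to a closed class that satisfies our assumptions with $\sigma>0$, and in which the policy is held fixed. The second leads to an absorbing state with one action and reward $\bar r-\delta$, where $0<\delta<v\psi(\lambda)$.

The first action is better by $\delta H+O(1)$. One further backup changes $Q_{\rm DSAC}/H$ by $o(1)$ in probability, so Theorem 1 shows that the critic favors the second action by $(v\psi(\lambda)-\delta+o(1))H$. At any fixed temperature, the nominally risk-neutral softmax actor therefore chooses the worse action with probability tending to one.

## 6 Conclusions, Discussion and Future Works

Repeated quantile-wise clipping acts as selection on the lower tail of a critic. In the sampled tabular model, we have found its scaling limit, the order of its bias, and the exact condition under which the front moves.

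These results concern a fixed policy, fresh samples and one random fraction per target. They make no claim about neural critics, or about targets that integrate exactly over the quantile fraction. Natural next steps are to treat several fractions per transition and to update the actor jointly with the critic. We also have no closed form for $v$, which is determined by the first few atoms.

## References

1. M. G. Azar, R. Munos, H. J. Kappen. Minimax PAC bounds on the sample complexity of reinforcement learning with a generative model. *Machine Learning*, 2013.
2. C. Barnes, L. Mytnik, Z. Sun. Effect of small noise on the speed of reaction-diffusion equations with non-Lipschitz drift. *Ann. Inst. H. Poincaré Probab. Statist.*, 2024.
3. M. G. Bellemare, W. Dabney, R. Munos. A distributional perspective on reinforcement learning. *ICML*, 2017.
4. J. Bérard, J.-B. Gouéré. Brunet–Derrida behavior of branching-selection particle systems on the line. *Comm. Math. Phys.*, 2010.
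5. É. Brunet, B. Derrida. Shift in the velocity of a front due to a cutoff. *Phys. Rev. E*, 1997.
6. W. Dabney, M. Rowland, M. G. Bellemare, R. Munos. Distributional reinforcement learning with quantile regression. *AAAI*, 2018.
7. J. Duan et al. Distributional soft actor-critic with three refinements. arXiv:2310.05858.
8. S. Fujimoto, H. van Hoof, D. Meger. Addressing function approximation error in actor-critic methods. *ICML*, 2018.
9. O. Garet, R. Marchand. Asymptotic shape for the contact process in random environment. *Ann. Appl. Probab.*, 2012.
10. P. Groisman, N. Soprano-Loto. Rank dependent branching-selection particle systems. arXiv:2008.09460.
11. T. Haarnoja, A. Zhou, P. Abbeel, S. Levine. Soft actor-critic: Off-policy maximum entropy deep reinforcement learning with a stochastic actor. *ICML*, 2018.
12. R. Iwaki, T. Osogami. Distorted distributional policy evaluation for offline reinforcement learning. arXiv:2601.01917.
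13. Y. Jhaveri, H. Wiltzer, P. Shafto, M. G. Bellemare, D. Meger. Convergence theorems for entropy-regularized and distributional reinforcement learning. *NeurIPS*, 2025.
14. J. F. C. Kingman. Subadditive ergodic theory. *Ann. Probab.*, 1973.
15. A. Kuznetsov, P. Shvechikov, A. Grishin, D. Vetrov. Controlling overestimation bias with truncated mixture of continuous distributional quantile critics. *ICML*, 2020.
16. T. L. Lai, H. Robbins. Maximally dependent random variables. *PNAS*, 1976.
17. Q. Lan, Y. Pan, A. Fyshe, M. White. Maxmin Q-learning: Controlling the estimation bias of Q-learning. *ICLR*, 2020.
18. X. Ma, J. Chen, L. Xia, J. Yang, Q. Zhao, Z. Zhou. DSAC: Distributional soft actor-critic for risk-sensitive reinforcement learning. *JAIR* 83, 2025. arXiv:2004.14547.
19. T. Morimura, M. Sugiyama, H. Kashima, H. Hachiya, T. Tanaka. Nonparametric return distribution approximation for reinforcement learning. *ICML*, 2010.
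20. C. Mueller, L. Mytnik, L. Ryzhik. The speed of a random front for stochastic reaction-diffusion equations with strong noise. *Comm. Math. Phys.*, 2021.
21. O. Nachum, M. Norouzi, K. Xu, D. Schuurmans. Bridging the gap between value and policy based reinforcement learning. *NeurIPS*, 2017.
22. Z. Ren, G. Zhu, H. Hu, B. Han, J. Chen, C. Zhang. On the estimation bias in double Q-learning. *NeurIPS*, 2021.
23. S. Thrun, A. Schwartz. Issues in using function approximation for reinforcement learning. *Connectionist Models Summer School*, 1993.
24. K. Wang, Y. Deng, Y. Lyu, S. Redmond, S. E. Li. Distributional soft Bellman operator under the Cramér geometry. arXiv:2607.17897.
25. R. Wu, M. Uehara, W. Sun. Distributional offline policy evaluation with predictive error guarantees. *ICML*, 2023.

## A Proofs

We write "whp" for "with probability tending to one". Processes being compared use the same maps $G_{t,x}$ unless we say otherwise. For a path $(x_i)$ of the chain, put $S_t=\sum_{i<t}\gamma^if(x_i)$, so that

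$$
\mathcal P^tN(x,z)=\mathbb E_x\,N\big(x_t,\gamma^{-t}(z-S_t)\big).
$$

We begin with six basic properties.

**(P1) Monotonicity.** If $N_0\le N_0'$, then $N_t\le N_t'$. Translating all initial particles by $z$ translates those at time $t$ by $\gamma^tz$. Hence each step contracts by $\gamma$ the largest distance between equally ranked particles. For $\gamma<1$ and configurations of $n$ particles, this gives a unique, geometrically attracting stationary law.

**(P2) Counts and range.** The counts obey $|N_{t+1}|(x)=G_{t,x}(P|N_t|(x))$, which involves neither $\gamma$ nor $f$. Every position at time $t$ equals $S_t+\gamma^tz$ for an initial position $z$ and a path of positive probability. Particles from a block therefore lie in $[-Bt,Bt]$, and stationary particles lie in $[-BH,BH]$. A block placed at a level $z\le BH$ stays above $z-2Bt$.

**(P3) Removing the discount.** Start the discounted and undiscounted processes from the same block. At time $t$, equally ranked particles differ by at most $Bt^2/H$. Indeed, a discounted step multiplies positions by $\gamma$, moving them by at most $Bt/H$, and then performs an undiscounted step, which is nonexpansive.

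**(P4) Moments.** The variable $G(m)$ is the maximum of two binomial or Poisson variables with mean $m$. Thus $\|G(m)-m\|_q\le C_q\sqrt{\max\{m,1\}}$ for each $q\geq 1$. With $N_t^*=\max_x|N_t|(x)$,

$$
\sqrt{N_{t+1}^*}\le\sqrt{N_t^*}+\sum_x\Big|\sqrt{G_{t,x}(N_t^*)}-\sqrt{N_t^*}\Big| ,
$$

and each summand has bounded $L^q$ norm. From block $k$, it follows that $\|N_t^*\|_q\le C_q(k+t^2)$.

**(P5) Poisson limit.** Fix $k,T$ and take $\gamma=1$. Started from block $k$, the first $T$ steps converge in total variation, as $n\to\infty$, to those for $n=\infty$. This holds because only countably many configurations are reachable, and each step evaluates $G$ at finitely many points.

**(P6) Sums along paths.** Since $f=\varphi-P\varphi$, the sum $S_t$ differs by at most $2\|\varphi\|_\infty$ from the martingale $\sum_{i<t}\gamma^i\big(\varphi(x_{i+1})-P\varphi(x_i)\big)$. This martingale vanishes if $\sigma=0$. Azuma's inequality and the martingale central limit theorem give the following.

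- For $\gamma<1$, $\ \Pr_x(|S_t|\ge z)\le Ce^{-cz^2/H}$ for all $t$ and $z\ge0$.
- For $\gamma=1$, $\ S_t/\sqrt t\Rightarrow\mathcal N(0,\sigma^2)$.
- If $H\to\infty$ and $t/H\to\infty$, then $S_t/\sqrt H\Rightarrow\mathcal N(0,\sigma^2/2)$.

### A.1 Lemma 1

Let $p=m/n$, $n_1=\lceil\chi n\rceil$ and $D=\Pi_1(m)-\Pi_2(m)$. Define

$$
h(m)=\mathbb EG(m)-m=\tfrac12\mathbb E|D|,\qquad g_n(p)=p+h(np)/n .
$$

The function $g_n$ is nondecreasing and fixes $0$ and $1$. By (2), it has the stated effect on CDFs.

For integers $j$, we have $|j|=\frac1\pi\int_0^\pi\frac{1-\cos j\omega}{1-\cos\omega}\,d\omega$. Taking expectations gives

$$
h(m)=\frac1{2\pi}\int_0^\pi\frac{1-\big(1-2p(1-p)(1-\cos\omega)\big)^{n_1}}{1-\cos\omega}\,d\omega .
$$

The map $u\mapsto1-(1-u)^{n_1}$ is increasing and concave on $[0,1]$. So $h$ is concave, symmetric about $n/2$, and nondecreasing on $[0,n/2]$.

Put $V=\mathbb ED^2=2n_1p(1-p)$. The bound $h\le\sqrt V/2$ gives the stated upper bound. The central limit theorem gives the limit pointwise. It is uniform because $h$ is monotone on each half of its domain and the limit is continuous.

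We also need a lower bound. We have $\mathbb ED^4\le3V^2+V$, and Hölder's inequality gives $\mathbb E|D|\ge V^{3/2}/(\mathbb ED^4)^{1/2}$. Hence

$$
h(m)\ge c_0\sqrt m\qquad(1\le m\le n/2). \tag{4}
$$

Concavity, monotonicity and (4) pass to $n=\infty$. ∎

### A.2 Lemma 2

By (P2) we may take $\gamma=1$. Let $T=t(k)$ with $C_0=\max\{4,8/c_0\}$. Write $\mathcal E$ for any random function of $(x,z)$ with $\sup_{x,z}\|\mathcal E(x,z)\|_{10}\le Ck^{3/4}$. Applying $\mathcal P$ preserves this bound.

Decompose $N_{t+1}=\mathcal PN_t+h(\mathcal PN_t)+e_t$, where the $e_t$ are martingale differences. By (P4), $\|e_t(x,z)\|_{10}\le C\sqrt k$ for $t\le T$. Burkholder's inequality then gives, for $s\le t\le T$,

$$
N_t=\mathcal P^{t-s}N_s+\sum_{i=s}^{t-1}\mathcal P^{t-1-i}h(\mathcal PN_i)+\mathcal E\ \ge\ \mathcal P^{t-s}N_s+\mathcal E . \tag{5}
$$

For every $m\in[0,n]$,

$$
h(m)\ge\frac{c_0}{\sqrt k}\Big(\min\{m,k\}-\frac m4\Big).
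$$

For $m\le4k\le n/2$ this follows from (4), concavity and monotonicity. For $m>4k$ the right side is negative.

Since $\mathcal P^{i+1}N_0\le k$, (5) gives $\min\{\mathcal PN_i,k\}\ge\mathcal P^{i+1}N_0+\mathcal E$. It also gives $\mathcal P^{T-i}N_i\le N_T+\mathcal E$. Substitute these bounds into (5) with $s=0$ and $t=T$. With $b=c_0T/\sqrt k\ge8$, we obtain

$$
(1+b/4)N_T\ge(1+b)\mathcal P^TN_0+\mathcal E .
$$

As $(1+b)/(1+b/4)\ge3$, this yields

$$
N_{t(k)}(x,z)\ge3k\Pr{}_x(S_{t(k)}\ge z)+\mathcal E . \tag{6}
$$

Take $z<-BT$ in (5) and (6), and use $\Pr(|\mathcal E(x,z)|\ge k/2)\le Ck^{-5/2}$. A union bound shows that, except with probability $Ck^{-2}$, all counts stay above $k/2$ up to time $T$ and reach $2k$ at time $T$.

Repeat this with $k_j=2^jk$ for as long as $k_j\le n/8$, using (P1). The failure probabilities sum to at most $Ck^{-2}$. Stage $j$ ends by time $C\sqrt{k_j}$, and the counts exceed $k_j/2$ throughout it. The last stage has $k_j>n/16$, so it lasts at least $\sqrt n$ steps. This proves the lemma. ∎

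### A.3 Lemma 3

Throughout this proof, $\gamma=1$.

**Step 1: definition of $v$.** Take $n=\infty$ and maps $G_{t,x}$ indexed by $t\in\mathbb Z$. We restart the process at times from which it survives, an idea familiar from shape theorems for the contact process [9].

Put $c_2=c_1/4$. Call a time $s$ *good* if the process started from block $1$ at time $s$ has at least $\max\{1,c_2t^2\}$ particles at every $x$ at time $s+t$, for all $t\ge0$. Good times have positive probability, because one step can produce an arbitrarily large count at every $x$, after which Lemma 2 applies. By the ergodic theorem they almost surely have positive density in both time directions.

For the process started from block $1$ at time $s$, let $W_{s,t}$ be the minimum over $x$ of the highest position at $x$ at time $t$. By (P1),

$$
W_{s,u}\ge W_{s,t}+W_{t,u}.
$$

If $s$ is good, then $|W_{s,t}|\le B(t-s)$.

Kingman's theorem [14] states that if $\Theta$ is ergodic and measure preserving, and integrable variables satisfy $a_{i+j}\ge a_i+a_j\circ\Theta^i$ and $\sup_j\mathbb Ea_j/j<\infty$, then $a_j/j$ converges almost surely to a constant. Condition on time $0$ being good, and let $\Theta$ be the shift to the next good time. This induced map is ergodic, and its return time is integrable by Kac's lemma. Apply the theorem to $W$ at successive good times. We obtain $v\in[-B,B]$ such that, almost surely,

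$$
W_{s,t}/t\to v\quad\text{for every good }s,\text{ as }t\to\infty\text{ through good times.} \tag{7}
$$

**Step 2: upper bound for $n=\infty$.** For a good $s<0$, we have $W_{0,t}\le W_{s,t}+B|s|$. So (7) gives $\Pr(t\text{ good},\ W_{0,t}>ut)\to0$ for $u>v$. The event that $t$ is good is independent of $W_{0,t}$, and therefore

$$
\Pr(W_{0,t}>ut)\to0 .
$$

Fix $\epsilon>0$, and put $\eta=\epsilon/(4B)$ and $k_s=\lceil c_2\eta^2s^2\rceil$. Start from block $1$ and consider three consecutive periods.

- After $\lceil\eta s\rceil$ steps, with probability at least $\Pr(0\text{ good})$, every $x$ has $k_s$ particles above $-B\lceil\eta s\rceil$.
- Run $s$ further steps.
- Run $t_0$ further steps, where all entries of $P^{t_0}$ are positive. Let $p_{\min}$ be the smallest positive entry of $P$. With a fixed positive probability, $G_{t,x}(p_{\min})\ge1$ for all $x$ throughout this period. A particle at level $z$ then produces a particle above $z-Bt_0$ at every $x$.

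Writing $t=\lceil\eta s\rceil+s+t_0$, we conclude that

$$
c\,\Pr{}^{\text{block }k_s}\big(M_s>(v+\epsilon)s\big)\le\Pr\big(W_{0,t}>(v+\epsilon)s-B(t-s)\big).
$$

Since $(v+\epsilon-B\eta)/(1+\eta)>v$, it follows that

$$
\Pr{}^{\text{block }k_s}\big(M_s>(v+\epsilon)s\big)\to0 . \tag{8}
$$

**Step 3: proof of (a).** For finite $n$ the process is subadditive in the following sense. If $N_0\le\sum_jN_0^{(j)}$, there is a coupling in which each process follows (2) and $N_t\le\sum_jN_t^{(j)}$ for all $t$.

To construct it, note that variables on $[-\infty,\infty)$ with tail functions $p_j$ can be coupled so that their maximum has tail $\min\{1,\sum_jp_j\}$ [16]. For two variables use the quantile transforms of $U$ and $1-U$, and then induct. Each target drawn from $\mathcal PN_t/n$ can thus be coupled below the maximum of targets drawn from the $\mathcal PN_t^{(j)}/n$. Use independent copies of this coupling for the different samples. The count of either critic is then at most the sum of the corresponding counts, and taking the maximum over the two critics preserves this inequality.

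For $k=k_s$ and $\kappa>0$, define

$$
\Psi(N)=\int_{\mathbb R}\kappa e^{\kappa z}\Big\lceil\max_xN(x,z)/k\Big\rceil dz .
$$

This functional is monotone and subadditive, and $\Psi(N_t)\ge e^{\kappa M_t}$. Let $z_j=\sup\{z:\max_xN(x,z)>(j-1)k\}$. Then $N$ is dominated by the sum of copies of block $k$ placed at the levels $z_j$, and $\sum_je^{\kappa z_j}=\Psi(N)$. Subadditivity gives

$$
\mathbb E[\Psi(N_{t+s})\mid N_t]\le A\,\Psi(N_t),\qquad A=\mathbb E^{\text{block }k}\big[\lceil N_s^*/k\rceil e^{\kappa M_s}\big].
$$

By (P4), $\|\lceil N_s^*/k\rceil\|_2\le K$, where $K\geq 1$ depends on $\epsilon$ but not on $s$ or $n$. Choose $\Lambda$ with $e^{\Lambda\epsilon}\ge2K$ and put $\kappa=\Lambda/s$. By Cauchy–Schwarz,

$$
A\le K\Big(e^{\Lambda(v+\epsilon)}+e^{\Lambda B}\Pr(M_s>(v+\epsilon)s)^{1/2}\Big).
$$

By (8) and (P5), we can fix $s$ so that $A\le e^{\Lambda(v+2\epsilon)}$ for all large $n$. Block $n$ has $\Psi\le n$, so Jensen's inequality gives

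$$
\mathbb EM_{js}\le(v+2\epsilon)js+\kappa^{-1}\log n .
$$

Since $M_{t+1}\le M_t+B$, this proves (a) after renaming $\epsilon$.

**Step 4: proof of (b).** First take $n=\infty$ and start from block $k$. Except with probability $Ck^{-2}$, every $x$ is occupied at all times. On that event, let $s\ge0$ be the first good time, and let $t$ be the last good time before $T-\sqrt{k/c_2}$. Then $t/T\to1$ almost surely, and for large $T$,

$$
\ell(k,T)\ge-Bs+W_{s,t}-B(T-t).
$$

By (7) and Fatou's lemma,

$$
\liminf_{T\to\infty}b_\infty(k,T)\ge v-Ck^{-2}. \tag{9}
$$

Now let $n\le\infty$ and $k\le n/8$. If $t(k)\le T\le\sqrt n$, Lemma 2 gives $\Pr(\ell(k,T)=-\infty)\le Ck^{-2}$. By (P1), $\ell(k,jT)$ dominates a sum of $j$ independent copies of $\ell(k,T)$. Hence

$$
b_n(k,jT)\ge b_n(k,T)-Cjk^{-2}. \tag{10}
$$

Appending $t(k)$ steps doubles the count, except with probability $Ck^{-2}$, and loses at most $Bt(k)$ in position. Thus, for any $T\geq 1$,

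$$
b_n(2k,T+t(k))\ge b_n(k,T)-C\big(k^{-2}+\sqrt k/T\big). \tag{11}
$$

Given $T_0\ge k_0\ge C$, define $k_{j+1}=2k_j$ and $T_{j+1}=2T_j+t(k_j)$. Then $t(k_j)\le k_j\le T_j$, $\ T_{j+1}\le3T_j$, and $T_j/k_j$ is bounded. Applying (10) and (11) at each level and summing the losses gives

$$
b_n(k_j,T_j)\ge b_n(k_0,T_0)-Ck_0^{-1/2}\qquad\text{whenever }T_j\le\sqrt n . \tag{12}
$$

Choose $k_0$ large, then $T_0$ by (9), and then $n$ large by (P5). This makes the right side of (12) at least $v-\epsilon$. The largest $T_j\le T'$ now satisfies (b).

**Step 5: the sign of $v$.** If $\sigma=0$, positions remain bounded by (P2) and (P6), so $v=0$.

Suppose $\sigma>0$, and take $n=\infty$. Put $z=\sigma\sqrt{t(k)}/5$. By (P6), $\Pr_x(S_{t(k)}\ge z)>2/5$ for large $k$. So (6) gives $\ell(k,t(k))\ge z$ except with probability $Ck^{-2}$. Therefore

$$
b_\infty(k,t(k))\ge ck^{-1/4}\qquad\text{for large }k .
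$$

Apply (10) with $j=\lceil\sqrt k\rceil$, and then (12) with $k_0=k$ and $T_0=\lceil\sqrt k\rceil\,t(k)$. For one fixed large $k$ this gives

$$
\inf_jb_\infty(k_j,T_j)\ge ck^{-1/4}-Ck^{-1/2}>0 .
$$

On the other hand, $k_j\le T_j$, so (8) and (P1) give $\limsup_jb_\infty(k_j,T_j)\le v$. Hence $v>0$. ∎

### A.4 Lemma 4

**(a)** Put $w_t=|N_t|/n$ and $\bar w_t=\sum_x\mu(x)w_t(x)$. By (P4), $w_{t+1}-Pw_t$ has $L^2$ norm $O(n^{-1/2})$. Since $w_0$ is constant and $P$ mixes geometrically,

$$
\|w_t(x)-\bar w_t\|_2\le Cn^{-1/2}.
$$

As $T=O(\sqrt n)$, these differences tend to zero in probability, uniformly over $t\le T$.

The martingale part of $\bar w_t$ has variance $O(T/n)=o(1)$. Doob's inequality and Lemma 1 now give, uniformly in $t\le T$ and in probability,

$$
\bar w_t=p+\frac1L\sum_{i<t}\sqrt{\bar w_i(1-\bar w_i)}+o(1).
$$

The paths, with time divided by $L$, are therefore tight. Every limit is a $[0,1]$-valued solution of $w'=\sqrt{w(1-w)}$ with $w(0)=p>0$. The only such solution is $y(\theta_0+\cdot)$. The same argument without noise applies to $g_n^{\circ T}(p)$.

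**(b)** Put $\Delta_t=n(1-\bar w_t)$ and $\mu_{\min}=\min_x\mu(x)$. By (a), $\Delta_t=o(n)$ in probability at time $\lfloor(\pi-\theta_0)L\rfloor$.

Suppose $0<\Delta_t\le\mu_{\min}n/2$, so that $\Delta_t\ge\mu_{\min}$. The numbers $n-P|N_t|(x)$ have $\mu$-mean $\Delta_t$. All of them are at most $n/2$, and at least one is at least $\Delta_t$. The symmetry, monotonicity and concavity of $h$, together with (4), give

$$
\mathbb E[\Delta_{t+1}\mid N_t]\le\Delta_t-c\sqrt{\Delta_t},\qquad\text{and so}\qquad\mathbb E\big[\sqrt{\Delta_{t+1}}\mid N_t\big]\le\sqrt{\Delta_t}-c/2 .
$$

By optional stopping, $\Delta_t$ leaves $(0,\mu_{\min}n/2]$ within $o(\sqrt n)$ further steps in probability, and it leaves at $0$ whp. The state $0$ is absorbing.

**(c)** Put $d_t(x,z)=w_t(x)-N_t(x,z)/n$. Concavity and $g_n(0)=0$ imply $g_n(m)-g_n(m-d)\le d\,g_n(m)/m$ for $0\le d\le m$. Thus, whenever $w_t\ge p/2$ everywhere,

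$$
\mathbb E[d_{t+1}\mid N_t]=g_n(Pw_t)-g_n(Pw_t-\mathcal Pd_t)\le\big(1+(np)^{-1/2}\big)\mathcal Pd_t .
$$

Let $E$ be the event that $w_t\ge p/2$ for all $t<T$. It holds whp by the proof of (a). Iterating the last inequality and using $T=O(\sqrt n)$ gives

$$
\mathbb E[d_T(x,z);E]\le C_{p,\theta}\Pr{}_x(S_T<z).
$$

At $z=-\epsilon H$, this tends to zero by (P6). ∎

### A.5 Theorem 1

If $\sigma=0$, then $v=0$ and all stationary positions are bounded, by (P2) and (P6). So assume $\sigma>0$, and fix a small $\epsilon>0$.

We use the following fact repeatedly. Suppose $T=o(H)$, $JT/H\to\infty$, and the $A_i$ are i.i.d. in $[-BT,BT]$. Then

$$
\frac1H\sum_{i<J}\gamma^{iT}\big(A_i\pm BT^2/H\big)-\frac{\mathbb EA_0}{T}\ \to\ 0\qquad\text{in probability.} \tag{13}
$$

This holds because $\sum_{i<J}\gamma^{iT}\sim H/T$ and the variance is $O(T/H)$.

**Step 1: whp no particle lies above $(v+2\epsilon)H$.** Choose $\log n\ll T\ll H$, and run the stationary process for $J$ windows of length $T$. At the start of each window, raise all particles to the highest position. By (P1) and (P3), the final highest position is at most

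$$
\gamma^{JT}BH+\sum_{i<J}\gamma^{iT}(A_i+BT^2/H),
$$

where the $A_i$ are independent copies of $M_T$ from block $n$. Now apply Lemma 3(a) and (13).

**Step 2: whp every $x$ has at least $c_\epsilon\sqrt H$ particles above $(v-2\epsilon)H$.** This step needs only $n\ge H\to\infty$. Take $k,T$ from Lemma 3(b) with $T'=\sqrt H$, and put $J=\lceil H^{3/4}\rceil$.

Initially the stationary process dominates block $k$ at level $-BH$. In each window, the level $z$ of the dominated block is replaced by $\gamma^Tz+\ell_i-BT^2/H$, where the $\ell_i$ are independent copies of $\ell(k,T)$. Since $Jk^{-2}\to0$, all the $\ell_i$ are finite whp. Apply (13) with $A_i=\max\{\ell_i,-BT\}$.

**Step 3: the case $\lambda=0$.** Take $k,T$ from Lemma 3(b) with $T'=\sqrt n$. Start the undiscounted process from block $n$ and run three periods.

- Run $K$ windows of length $T$, following $k$ particles as in Step 2.
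- Run $\lfloor\sqrt n\rfloor$ steps. By Lemma 2, their number grows to at least $c_1n/2$ whp.
- Run $\lfloor\pi L\rfloor$ steps. By Lemma 4(b), their number reaches $n$ whp.

The last two periods cost at most $C\sqrt n$ in time and position. Let $\tilde T$ be the total time. The lowest position is always at least $-B\tilde T$. For a large fixed $K$ and all large $n$, its expectation is therefore at least $(v-2\epsilon)\tilde T$.

Since $\lambda=0$, we have $\tilde T=o(H)$. Repeat Step 1 with the lowest particle and windows of length $\tilde T$. By (13), whp all stationary particles lie above $(v-3\epsilon)H$. Together with Step 1, this settles the case $\lambda=0$.

**Step 4: upper bound for $\lambda>0$.** Let $u=\mathbb EN/n$ in the stationary state. Jensen's inequality gives $u\le g_n(\mathcal Pu)$. Every iterate of $g_n$ is increasing and concave, so by induction

$$
u\le g_n^{\circ T}(\mathcal P^Tu)\qquad\text{for all }T . \tag{14}
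$$

Take $T=\lfloor\theta L\rfloor$, so that $\gamma^T\to e^{-\lambda\theta}$. At $z=(ve^{-\lambda\theta}+\epsilon)H$, Step 1 (with a smaller $\epsilon$) and (P6) give $\mathcal P^Tu(x,z)\to0$. Apply Lemma 4(a) and let $\theta_0\downarrow0$. We obtain

$$
\limsup\ u\big(x,(ve^{-\lambda\theta}+\epsilon)H\big)\le y(\theta). \tag{15}
$$

**Step 5: lower bound for $\lambda>0$.** Start with the particles from Step 2 and run $\lfloor\delta\sqrt n\rfloor$ steps, where $\delta>0$ is small and fixed. By Lemma 2 and (P2), whp every $x$ then has at least $c_1\delta^2n/2$ particles above $(v-3\epsilon)H$.

Run $\lfloor\theta L\rfloor$ further steps. By Lemma 4(a), Lemma 4(c) and stationarity,

$$
N\big(x,(ve^{-\lambda\theta}-5\epsilon)H\big)/n\ge y(\theta)-o(1)\qquad\text{in probability.} \tag{16}
$$

Take $\theta=\pi$ in (16) and run $\lfloor\delta L\rfloor$ more steps. Lemma 4(b), with $\theta_0=\pi-\delta/2$, and (P2) show that whp all particles lie above $(ve^{-\lambda\pi}-6\epsilon)H$.

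**Step 6: conclusion.** For $\lambda>0$, the function $ve^{-\lambda\theta}$ is strictly decreasing, and $y$ is continuous. By perturbing $\theta$, we see that (15) and (16) also hold with $\epsilon=0$ for $0<\theta<\pi$. A lower bound in probability and a matching upper bound in expectation imply

$$
N(x,ve^{-\lambda\theta}H)/n\to y(\theta)\qquad\text{in probability.}
$$

So the $\lceil\tau n\rceil$-th highest position, divided by $H$, converges to $ve^{-\lambda\arccos(1-2\tau)}$ for each $\tau\in(0,1)$. Monotonicity in $\tau$ and the bounds on the two extreme particles make the convergence uniform. Since positions divided by $H$ are bounded, it also holds in mean.

Finally, $Q^\pi/H\to\bar r$ and $\frac12\int_0^\pi e^{-\lambda\theta}\sin\theta\,d\theta=\psi(\lambda)$. ∎

### A.6 Theorem 2

By (2), the expected shift in the mean position caused by one clipping step is

$$
\zeta(x)=\frac1n\,\mathbb E\int h\big(\mathcal PN(x,z)\big)\,dz\ \ge\ 0 .
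$$

Stationarity gives $Q^\pi-\mathbb EQ_{\rm DSAC}=\sum_t\gamma^tP^t\zeta$. For large $H$, every coordinate of this vector is of order $H\max_x\zeta(x)$, because $P$ is ergodic.

**Upper bound.** The bias is at most $2BH$ by (P2). Put $w=\mathcal Pu(x,\cdot)$. Lemma 1 and Jensen's inequality give

$$
\zeta(x)\le n^{-1/2}\int\sqrt{w(1-w)}\,dz .
$$

Since $h\ge0$, we have $u(x,\cdot)\ge w\ge\mathcal P^Tu(x,\cdot)$ for all $T\ge1$. For $z<0$, letting $T\to\infty$ and using (P6) gives $1-w(z)\le Ce^{-cz^2/H}$. For $z>BH$, we have $w(z)=0$.

For $0<z\le BH$, put $T(z)=\lceil H\log(2BH/z)\rceil$. Then $\gamma^{T(z)}BH\le z/2$, so

$$
\mathcal P^{T(z)}u(x,z)\le\Pr{}_x(S_{T(z)}\ge z/2).
$$

Lemma 1 implies $\sqrt{g_n(p)}\le\sqrt p+n^{-1/2}$. Combining this with (14) and (P6) gives

$$
\sqrt{u(x,z)}\le Ce^{-cz^2/H}+T(z)/\sqrt n . \tag{17}
$$

Since $\int_0^{BH}T(z)\,dz\le CH^2$, we obtain $\zeta(x)\le C\big(\sqrt{H/n}+H^2/n\big)$.

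**Lower bound.** If the bound failed, the ratio of the bias to $\mathcal B$ would tend to zero along a sequence with $n,H\to\infty$. After passing to a subsequence, one of three cases holds.

*Case 1: $L/H$ has a finite limit.* Theorem 1 gives a bias of order $H$.

*Case 2: $n/H^2\to\infty$ and $n\le H^3$.* By Step 2 of A.5, whp every $x$ has $c\sqrt H$ particles above $3vH/4$. Run $\lfloor vH/(8B)\rfloor\le\sqrt n$ further steps. By Lemma 2 and (P2), whp every $x$ has $cH^2$ particles above $vH/2$. By (17), $u(x,vH/8)\to0$. So whp

$$
cH^2\le\mathcal PN(x,z)\le n/2\qquad\text{for all }z\in[vH/4,\,vH/3].
$$

By (4), $\zeta(x)\ge cH^2/n$. The bias is therefore at least $cH^3/n$, which is the dominant term in this case.

*Case 3: $n>H^3$.* Put $T=\lceil H\log H\rceil$. By (P4),

$$
\mathbb E\big|N_T(x,z)-\mathcal P^TN_0(x,z)\big|/n\le CT/\sqrt n\to0 .
$$

Also $\gamma^TBH\le B$. By stationarity and (P6), for each $z>0$,

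$$
N(x,z\sqrt H)/n\to\Pr\big(\mathcal N(0,\sigma^2/2)\ge z\big)\in(0,\tfrac12)\qquad\text{in probability.}
$$

So whp $cn\le\mathcal PN(x,z)\le n/2$ for all $z\in[2\sqrt H,3\sqrt H]$. By (4), $\zeta(x)\ge c\sqrt{H/n}$. The bias is therefore at least $cH^{3/2}/\sqrt n$, which is the dominant term in this case.

Each case contradicts the choice of the sequence. ∎

### A.7 Proposition 1

Let $m_t(x)$ and $V_t(x)$ be the mean and variance of the particle positions at $x$. The target has variance

$$
\tilde V_t(x)=\gamma^2\big(PV_t(x)+\operatorname{Var}_{P(x,\cdot)}m_t\big).
$$

The variance of an average of two quantile functions is at most the average of their variances, and a shift does not change it. Hence $\mathbb E[V_{t+1}(x)\mid N_t]\le\tilde V_t(x)$.

Moreover, $m_{t+1}=f+\gamma Pm_t+e_t$, where $e_t(x)$ is the larger of two sample-mean errors. Thus $\mathbb E[e_t(x)^2\mid N_t]\le2\tilde V_t(x)/n$.

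Let $A_t=\max_{i\le t}\max_x\mathbb E\tilde V_i(x)$. The oscillation of $m_0$ is bounded, so $A_0\le C$. Geometric mixing gives

$$
\big\|\max_xm_{t+1}(x)-\min_xm_{t+1}(x)\big\|_2\le C\big(1+\sqrt{A_t/n}\big).
$$

If $n/H$ exceeds a large enough constant, then

$$
\mathbb E\tilde V_{t+1}(x)\le\gamma^2\big(A_t+C(1+A_t/n)\big)\le\Big(1-\frac1{2H}\Big)A_t+C .
$$

By induction $A_t\le CH$, so $\mathbb E|e_t(x)|\le C\sqrt{H/n}$. Summing these errors with weights $\gamma^t$ proves the claim. ∎

### A.8 Proposition 2

By Lemma 3, $v=0$ if and only if $\sigma=0$. Every state is a successor of some pair, and the policy has full support. So $\sigma=0$ if and only if $\varphi(s,a)$ does not depend on $a$.

In that case, write $\varphi(s,a)=-V(s)$. The equation $\varphi=f+P\varphi$ is then exactly the stated identity. Conversely, the identity says that $-V$ solves this Poisson equation. Its solutions differ only by constants, so $\varphi$ does not depend on $a$. ∎
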